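\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Bin}{B_{\mathrm{in}}}
\newcommand{\Bout}{B_{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Tr}{Tr}

\title{The price of convexity in robust point-set registration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the exact recovery of a rotation of $\R^d$, $d\ge3$, from $N$ pairs of points on the sphere, a fraction $p$ of which are random outliers. Relaxing the domain of the least unsquared deviation to a convex set is known to fail beyond $p\approx0.6$, whereas non-convex optimization tolerates every $p<1$. We determine how much of this gap is caused by convexity itself. An explicit convex program recovers the rotation for every $p<1$ once $N\gtrsim d\,(1-p)^{-2d/(d-1)}$. Our main theorem shows that the exponent $2d/(d-1)$ cannot be improved by any convex loss, even after an arbitrary fixed smooth lifting of the rotation group. For convex extensions of losses that depend only on the residual, the factor $d$ is optimal as well. In three dimensions, convex M-estimation thus requires order $N^{2/3}$ correct pairs, while order $\sqrt{N\log N}$ is known to suffice for non-convex gradient flow.
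\end{abstract}

\section{Introduction}

This paper asks how robust a convex method for aligning two point clouds can be. We use the model of Orozco Bohorquez, Khoo and Ying \cite{OKY}. Let $d\ge3$, let $R_0$ belong to the rotation group $\SO(d)$, and let $\cC\subsetneq\{1,\dots,N\}$ be an unknown set of corrupted indices. The pairs $z_i=(x_i,y_i)$ are independent, each $x_i$ is uniform on the unit sphere $\Sph$, and
\begin{equation}\label{eq:model}
\begin{cases}
y_i=R_0x_i & \text{for } i\in\cC^c,\\
y_i \text{ is uniform on $\Sph$ and independent of } x_i & \text{for } i\in\cC.
\end{cases}
\end{equation}
There are $n=|\cC^c|$ inliers and $m=|\cC|$ outliers. The corruption level is $p=m/N$, and we write
\[
\alpha:=1-p=n/N.
\]
With $|\cdot|$ the Euclidean norm, the estimator studied in \cite{OKY} minimizes the least unsquared deviation (LUD).

\begin{problem}\label{prob:LUD}
Minimize $\sum_{i=1}^N|Rx_i-y_i|$ over $R\in\SO(d)$.
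\end{problem}

A convex substitute for Problem~\ref{prob:LUD} may change the domain, the loss, and the variables that represent a rotation. The following definition allows all three changes.

\begin{definition}[Lift and convex loss]
A \emph{lift} is a non-constant $C^2$ map $\Phi:\SO(d)\to\R^D$. Let $K:=\conv\Phi(\SO(d))$. A \emph{convex loss} is a Borel function $\ell:K\times\Sph\times\Sph\to\R$ that is convex in its first argument.
\end{definition}

\begin{problem}[Convex M-estimation]\label{prob:M}
Minimize $F(a):=\sum_{i=1}^N\ell(a;x_i,y_i)$ over $a\in K$.
\end{problem}

We say that $\ell$ \emph{recovers} $R_0$ if $\Phi(R_0)$ is the unique minimizer. Recovery over a convex set larger than $K$ implies recovery over $K$, so this choice of domain is the most favorable one. Examples of lifts are $\Phi(R)=R$, the quaternion lift $qq^\top$ for $d=3$, and the moment lifts $(R,R^{\otimes2},\dots,R^{\otimes k})$. A convex regularizer can be absorbed into $\ell$. So can auxiliary variables that belong to a single measurement, by minimizing over them.

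\subsection{Previous approaches}

The LUD was used by Wang and Singer \cite{WS} for the synchronization of rotations. For the model \eqref{eq:model}, it is proved in \cite{OKY} that minimizing $\sum_i|Ax_i-y_i|$ over a convex set containing $\SO(d)$ fails, for large $N$, once $p$ exceeds a threshold between $0.58$ and $0.6$. The same paper shows that the gradient flow of Problem~\ref{prob:LUD} reaches $R_0$ when
\begin{equation}\label{eq:OKY}
N\gtrsim d^3(d+\log N)\,\alpha^{-2},
\end{equation}
provided that the initial rotation angles relative to $R_0$ are bounded away from $\pi$. The negative result concerns one loss. It leaves open what convex optimization can achieve with another.

Amir, Kovalsky and Dym \cite{AKD} give a symmetrized convex relaxation. Their recovery condition asks the inliers to outweigh the outliers in every direction, which forces $p<1/2$ on the sphere. Yang and Carlone \cite{YC} introduced semidefinite relaxations of truncated least squares for $d=3$. Peng, Fazlyab and Vidal \cite{PFV} prove that the basic one is tight for any number of outliers if each outlier is exposed by a difference between $|x_i|$ and $|y_i|$. This does not happen in \eqref{eq:model}. Wu, Khoo and Wang \cite{WKW} identify a vanishing fraction of inliers in high dimension by comparing Gram matrices, without optimizing over rotations.

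Lower bounds against whole families of convex procedures are known in classification \cite{LS} and regression \cite{CM,CKMY}. The closest to ours is due to Compton and Schramm \cite[Theorem 4.6]{CS}. In a planted linear regression model, they show that a convex function of the residual needs order $\sqrt{Nd}$ noiseless samples out of $N$ for exact recovery. This corresponds to $N\gtrsim d\alpha^{-2}$. For rotations we find a strictly larger exponent, which comes from the curvature of the parameter set.

\subsection{Our contributions}

\begin{itemize}
\item We show that convexity imposes no corruption threshold below one. A convex program over $d\times d$ matrices, which does not use the value of $p$, recovers $R_0$ from $O(d\,\alpha^{-2d/(d-1)})$ pairs. When $d\ge\log(1/\alpha)$ this is $O(d\alpha^{-2})$, which improves on the non-convex guarantee \eqref{eq:OKY} by a factor of order at least $d^3$.
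\item We prove that the exponent $2d/(d-1)$ is optimal among all convex losses on every fixed lift. No symmetry, smoothness or integrability of the loss is assumed, and the loss may depend on $N$ and $p$. In each fixed dimension, convex M-estimation is therefore polynomially less robust than the non-convex method of \cite{OKY}.
\item We prove that the full expression $d\,\alpha^{-2d/(d-1)}$ is optimal up to a universal constant among all convex extensions to matrices of losses of the residual $|Rx-y|$.
\end{itemize}

\subsection{Summary of results}

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. All three theorems are expressed through the rescaled sample size
\begin{equation}
\Gamma:=\frac Nd\,(1-p)^{\frac{2d}{d-1}}.
\end{equation}
Our convex program uses the loss
\begin{equation}\label{eq:berhu}
\ell_\delta(A;x,y):=\max\{1-\ip{Ax}{y},\ \delta\,|Ax-y|\},\qquad
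\delta:=\frac12\Big(\frac dN\Big)^{\frac1{2d}}.
\end{equation}
At a rotation with residual $r$ it equals $\max\{r^2/2,\delta r\}$. It is linear for small residuals and quadratic for large ones, like Owen's reverse Huber penalty \cite{Owen}, and opposite in shape to the usual robust losses.

\begin{theorem}[Convex recovery at every corruption level]\label{thm:upper}
There are universal constants $C,c>0$ with the following property. If $d\ge3$ and $\Gamma\ge C$, then for each $R_0$, with probability at least $1-4\exp(-c\,d\,\Gamma^{1-1/d})$,
\begin{equation}\label{eq:growth}
\sum_{i=1}^N\big[\ell_\delta(A;z_i)-\ell_\delta(R_0;z_i)\big]\ge\frac{\delta n}{8d}\|A-R_0\|_*
\qquad\text{whenever }\|A\|_2\le1.
\end{equation}
In particular, $R_0$ is the unique minimizer over the spectral norm ball and over $\conv\SO(d)$.
\end{theorem}

The exponent reflects two competing requirements. The inliers must absorb the random gradient of the outliers, which needs $\delta n\gtrsim\sqrt{Nd}$. But a fraction of about $\delta^{d-1}$ of the outliers have residuals in the linear range. These pull the solution into the interior of the domain, and the inliers must outnumber them. Our main theorem says that no convex loss escapes this conflict.

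\begin{theorem}[Failure of every convex M-estimator]\label{thm:lower}
Let $d\ge3$ and let $\Phi$ be a lift. There are $c,\varepsilon>0$, depending only on $d$ and $\Phi$, with the following property. If $\Gamma\le c$ and $R_0$ is Haar distributed, then every convex loss fails to recover $R_0$ with probability at least $\varepsilon$.
\end{theorem}

Call a convex loss on $\conv\SO(d)$ \emph{residual} if, for $R\in\SO(d)$, the value $\ell(R;x,y)$ depends only on $|Rx-y|$. Away from $\SO(d)$, only convexity is required. This class contains \eqref{eq:berhu} and the relaxations of \cite{OKY,AKD}.

\begin{theorem}[Failure uniformly in the dimension]\label{thm:uniform}
For $\Phi(R)=R$ and residual convex losses, Theorem~\ref{thm:lower} holds with universal constants $c,\varepsilon>0$, independent of $d\ge3$.
\end{theorem}

Thus the critical number of inliers is of order $N^{(d+1)/(2d)}d^{(d-1)/(2d)}$, which is $N^{2/3}$ for $d=3$.

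The obstruction is not a lack of information. Almost surely, no rotation fits an outlier together with a second pair, and any $d-1$ inliers determine $R_0$. Hence the non-convex loss $\mathbf 1\{Rx\ne y\}$ succeeds whenever $n\ge d-1$. Our lower bounds are also not claims of computational hardness. They concern Problem~\ref{prob:M}, and do not cover post-processing of its solution or constraints that couple different measurements, such as those of the strengthened relaxation in \cite{YC}.

\subsection{Organization}

Section~\ref{sec:pre} collects the tools. Theorems~\ref{thm:upper}, \ref{thm:lower} and \ref{thm:uniform} are proved in Sections~\ref{sec:upper}, \ref{sec:lower} and \ref{sec:uniform}. The lemmas of Section~\ref{sec:pre} are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

The facts in this section are standard or follow from standard arguments. The letters $C,c$ denote positive constants that may change from line to line. They are universal, except in Section~\ref{sec:lower}.

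\subsection{Concentration and anti-concentration}

\begin{lemma}\label{lem:matrix}
Let $(g_j,x_j)$, $1\le j\le k$, be independent pairs of random vectors in the unit ball of $\R^d$. Suppose that each $g_j$ and each $x_j$ has a rotation invariant law. For $t\ge1$, with probability at least $1-2e^{-td}$,
\[
\Big\|\sum_{j=1}^k\big(g_jx_j^\top-\E g_jx_j^\top\big)\Big\|_2\le C\big(\sqrt{tk/d}+t\big).
\]
\end{lemma}

The next lemma takes the place of moment assumptions on the loss.

\begin{lemma}\label{lem:sums}
Let $X_1,\dots,X_m$ be independent with values in $[0,\infty]$. Suppose that $\Prob(\sum_jX_j\le t)\ge1/2$ for some $t>0$.
\begin{itemize}
\item[(a)] We have $\sum_j\E\min(X_j,t)\le4t$.
\item[(b)] Suppose that the $X_j$ have a common law, and that each of $Y_1,\dots,Y_n$ has a law bounded by $\varrho$ times this law. Then $\Prob(\sum_iY_i>t)\le4\varrho n/m$. The $Y_i$ need not be independent.
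\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:signs}
Let $\eta_1,\dots,\eta_m$ be independent uniform signs. For fixed vectors $X_j$ and real numbers $a_{jk}$,
\[
\Prob\Big(\Big|\sum_j\eta_jX_j\Big|^2\ge\frac12\sum_j|X_j|^2\Big)\ge\frac1{12},
\qquad
\Prob\Big(\sum_{j\ne k}a_{jk}\eta_j\eta_k\ge0\Big)\ge\frac1{324}.
\]
\end{lemma}

\subsection{Subgradients}

For a convex function $f:K\to\R$, let $\partial f(a)$ be the set of $v$ such that $f(a')\ge f(a)+\ip{v}{a'-a}$ for all $a'\in K$. It is nonempty at interior points, but may be empty at the boundary. Since the terms of $F$ have the same domain, the sum rule \cite[Theorem 23.8]{Roc} gives
\begin{equation}\label{eq:KKT}
a\text{ minimizes }F\quad\Longleftrightarrow\quad\sum_{i=1}^Ng_i=0\ \text{ for some }g_i\in\partial\ell(a;z_i).
\end{equation}
The subgradient inequality only needs to be tested on a countable dense subset of the relative interior of $K$. Hence the subgradient of least norm, and the set where it exists, are Borel in $(a,z)$. Failure of recovery is a projection of a Borel set, so it is measurable for the completed probability measure.

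At almost every point of a manifold, the tangential part of a subgradient is unique.

\begin{lemma}\label{lem:unique}
Let $\mathcal M$ be a compact Riemannian manifold, let $\Psi:\mathcal M\to\R^D$ be $C^1$, and let $f:\mathcal M\to\R$. For almost every $\theta\in\mathcal M$, all vectors $v$ satisfying
\begin{equation}\label{eq:support}
f(\theta')\ge f(\theta)+\ip{v}{\Psi(\theta')-\Psi(\theta)}\qquad\text{for all }\theta'\in\mathcal M
\end{equation}
have the same image $(d\Psi_\theta)^\top v$.
\end{lemma}

\subsection{Uniform points and small rotations}

\begin{lemma}\label{lem:sphere}
Let $d\ge3$, let $x,y$ be independent and uniform on $\Sph$, and let $\theta$ be the angle between them.
\begin{itemize}
\item[(a)] $\Prob(|x-y|<r)\le r^{d-1}$ for $r>0$.
\item[(b)] $\Prob(\pi/4\le\theta\le\pi/2)\ge1/3$, and $\Prob(t/2<\theta\le t)\ge(t/4)^{d-1}$ for $0<t\le\pi/2$.
\item[(c)] Let $0<s\le1$, and let $U$ be a Haar rotation conditioned on $\|U-I\|_F\le s$. For each unit vector $w$, the law of $Uw$ has density at most $C_d\,s^{-(d-1)}$ with respect to the uniform law. Here $C_d$ depends only on $d$.
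\end{itemize}
\end{lemma}

\section{Proof of Theorem~\ref{thm:upper}: Regime where convex recovery is possible}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replacing $y_i$ by $R_0^\top y_i$ and $A$ by $R_0^\top A$, we may assume that $R_0=I$. Since $\Gamma\ge1$, we have $\delta\le1/2$. Let $\|A\|_2\le1$ and $E=I-A$. The symmetric part of $E$ is positive semidefinite.

For an inlier, $\ell_\delta(I;x,x)=0$ and
\begin{equation}\label{eq:in}
\ell_\delta(A;x,x)\ge\tfrac12x^\top Ex+\tfrac\delta2|Ex|\ge\tfrac12x^\top Ex+\tfrac\delta2\,x^\top(E^\top E)^{1/2}x.
\end{equation}
For an outlier with $r=|x-y|>0$, put $g=-y$ if $r\ge2\delta$, and $g=\delta(x-y)/r$ otherwise. Linearizing the branch of \eqref{eq:berhu} that is active at $I$ gives
\begin{equation}\label{eq:out}
\ell_\delta(A;x,y)-\ell_\delta(I;x,y)\ge-\ip{gx^\top}{E}.
\end{equation}
The law of $(g,x)$ is invariant under simultaneous rotations. Hence $\E gx^\top=\gamma I/d$ with $\gamma=\E\ip gx$. By $\E\ip xy=0$ and Lemma~\ref{lem:sphere}(a),
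\[
\gamma=\E\Big[\Big(\frac{\delta r}2+\ip xy\Big)\mathbf 1\{r<2\delta\}\Big]\le2(2\delta)^{d-1}=2\alpha\,\Gamma^{-\frac{d-1}{2d}}\le\frac\alpha4
\]
when $\Gamma\ge512$. Thus $m\gamma\le n/4$.

Let $t=c_0\alpha^2\delta^2N/d=c_0\Gamma^{1-1/d}/4$, where $c_0$ is a small universal constant. For large $\Gamma$ we have $t\ge1$, and always $t\le c_0n/d$. Two applications of Lemma~\ref{lem:matrix} show that, with probability at least $1-4e^{-td}$,
\[
\sum_{i\in\cC^c}x_ix_i^\top\succeq\frac n{2d}I,\qquad
\Big\|\sum_{j\in\cC}g_jx_j^\top-\frac{m\gamma}dI\Big\|_2\le\frac{\delta n}{8d}.
\]
On this event, \eqref{eq:in} and \eqref{eq:out} bound the left side of \eqref{eq:growth} from below by
\[
\frac n{4d}\Tr E+\frac{\delta n}{4d}\|E\|_*-\frac{m\gamma}d\Tr E-\frac{\delta n}{8d}\|E\|_*\ge\frac{\delta n}{8d}\|E\|_*.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}: Regime where convex recovery is impossible}\label{sec:lower}

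In this section constants may depend on $d$ and $\Phi$, but not on $\ell$, $N$ or $p$. The rotation $R_0$ is Haar distributed. Let $Q$ be the law of an outlier. The outliers are independent of $R_0$ and the inliers, and each inlier also has marginal law $Q$.

After an affine change of coordinates on the affine hull of $K$, we may assume that $\E\Phi(R_0)=0$, that $|\Phi|\le1$, and that the image of $\Phi$ spans $\R^D$. Let $E_1,\dots,E_q$ be an orthonormal basis of the skew-symmetric matrices, which we identify with $\R^q$. Define $J_RW=\frac{d}{dt}\Phi(Re^{tW})|_{t=0}$. Since $\Phi$ is $C^2$, for $|W|\le1$ we have
\begin{equation}\label{eq:taylor}
\|J_R\|_2\le C,\qquad\|J_{Re^W}-J_R\|_2\le C|W|,\qquad|\Phi(Re^W)-\Phi(R)-J_RW|\le C|W|^2.
\end{equation}
We abbreviate $\Phi_0=\Phi(R_0)$ and $J_0=J_{R_0}$.

\begin{lemma}[Non-degeneracy of the lift]\label{lem:kappa}
There is $\kappa\in(0,1)$ such that, for all unit vectors $u\in\R^D$,
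\[
\Prob(\ip u{\Phi_0}\ge\kappa)\ge\kappa,\qquad\E|J_0^\top u|\ge\kappa.
\]
If $\mathcal G\subseteq\SO(d)$ has Haar measure greater than $1-\kappa$, then $\conv\Phi(\mathcal G)$ contains the ball $\{|a|<\kappa\}$.
\end{lemma}

\begin{proof}
The function $\ip u\Phi$ has mean zero and is not identically zero, and $\SO(d)$ is connected. Thus $\E\ip u{\Phi_0}_+$ and $\E|J_0^\top u|$ are positive. They are continuous in $u$, so both are at least $2\kappa$ for some $\kappa>0$. The first bound follows from $\E\ip u{\Phi_0}_+\le\kappa+\Prob(\ip u{\Phi_0}\ge\kappa)$. If some $a$ with $|a|<\kappa$ were outside $\conv\Phi(\mathcal G)$, separation would give a unit vector $u$ with $\ip u\Phi\le\ip ua<\kappa$ on $\mathcal G$. This contradicts the first bound.
\end{proof}

In particular, $0$ is an interior point of $K$. Let $b_z$ be the element of least norm of $\partial\ell(0;z)$, and write
\begin{equation}\label{eq:split}
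\ell(a;z)=\ell(0;z)+\ip{b_z}a+h_z(a).
\end{equation}
The function $h_z$ is convex and nonnegative, and $h_z(0)=0$. Put $b_i=b_{z_i}$, $h_i=h_{z_i}$, and
\[
\Bin=\sum_{i\in\cC^c}b_i,\qquad\Bout=\sum_{j\in\cC}b_j,\qquad H=\sum_{j\in\cC}h_j.
\]
The key step shows that, when there are too few samples, any bound on $\Bin$ improves itself.

\begin{lemma}[Halving]\label{lem:half}
There are $\varepsilon\in(0,\kappa/2)$ and $c>0$ with the following property. Suppose that $\Gamma\le c$ and
\begin{equation}\label{eq:hyp}
\Prob(\ell\text{ recovers }R_0)\ge1-\varepsilon,\qquad\Prob(|\Bin|>1)\le\varepsilon.
\end{equation}
Then $\Prob(|\Bin|>1/2)\le\varepsilon$.
\end{lemma}

We deduce the theorem first.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\Gamma\le c$ and that $\ell$ recovers $R_0$ with probability at least $1-\varepsilon$. Choose $T>0$ with $\Prob(|\Bin|>T)\le\varepsilon$. Lemma~\ref{lem:half}, applied to $\ell/T$, gives the same bound with $T/2$ in place of $T$. By iteration, $\Prob(\Bin\ne0)\le\varepsilon$.

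Let $u$ be the direction of $\Bout$, or a fixed unit vector if $\Bout=0$. It is independent of $R_0$. With probability at least $\kappa-\varepsilon$, both $\Bin=0$ and $\ip u{\Phi_0}\ge\kappa$. Then $\Phi_0\ne0$, and \eqref{eq:split} gives
\[
F(\Phi_0)-F(0)=\ip{\Bout}{\Phi_0}+\sum_ih_i(\Phi_0)\ge0.
\]
So recovery fails with probability at least $\kappa-\varepsilon>\varepsilon$, a contradiction.
\end{proof}

The rest of the section proves Lemma~\ref{lem:half}. Recovery forces the nonlinear parts $h_j$ of the outlier terms to be small (Section~\ref{sec:size}), and hence to have small second differences (Section~\ref{sec:curv}). Seen from a slightly perturbed copy of $R_0$, the inliers are dominated by the outliers, so they inherit this bound. As a result, they can absorb only a small fluctuation of the outlier gradient (Section~\ref{sec:hide}). Finally, such a small fluctuation is possible only if the vectors $b_z$ are small (Section~\ref{sec:finish}).

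From now on we assume \eqref{eq:hyp} with $\alpha\le\varepsilon<\kappa/2$, so that $m\ge N/2$. The constants $C$ do not depend on $\varepsilon$, which is chosen at the end. The scale of the perturbation is
\begin{equation}\label{eq:sigma}
\sigma:=(\alpha/\varepsilon)^{1/(d-1)}\le1.
\end{equation}

\subsection{Subgradients of the corrupted terms}\label{sec:size}

By \eqref{eq:KKT}, recovery implies the existence of a \emph{certificate}, that is, of vectors
\begin{equation}\label{eq:cert}
v_i\in\partial h_i(\Phi_0),\qquad\Bin+\Bout+\sum_{i=1}^Nv_i=0.
\end{equation}

\begin{lemma}\label{lem:size}
Let $\Lambda=12D/\kappa^2$. With probability at least $1-C\varepsilon$, we have $|\Bin|\le1$ and $|\Bout|\le1/\kappa$, and there is a certificate with $\sum_{j\in\cC}|v_j|\le\Lambda$.
\end{lemma}

\begin{proof}
With probability at least $1-2\varepsilon$, a certificate exists and $|\Bin|\le1$. Testing the subgradient inequality at $0$ gives $\ip{v_i}{\Phi_0}\ge h_i(\Phi_0)\ge0$. Pairing \eqref{eq:cert} with $\Phi_0$ then gives
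\begin{equation}\label{eq:radial}
\ip{\Bout}{\Phi_0}+\sum_{j\in\cC}\ip{v_j}{\Phi_0}\le1.
\end{equation}
Given outliers with $|\Bout|>1/\kappa$, Lemma~\ref{lem:kappa} shows that $\ip{\Bout}{\Phi_0}>1$ with probability at least $\kappa$. This is incompatible with \eqref{eq:radial}, so $\Prob(|\Bout|>1/\kappa)\le2\varepsilon/\kappa$. Consequently, with probability at least $1-C\varepsilon$,
\begin{equation}\label{eq:Hsmall}
H(\Phi_0)\le\sum_{j\in\cC}\ip{v_j}{\Phi_0}\le2/\kappa.
\end{equation}
By Markov's inequality, outside a set of outlier samples of probability $C\varepsilon$, the set $\{R:H(\Phi(R))\le2/\kappa\}$ has measure greater than $1-\kappa$. Lemma~\ref{lem:kappa} and convexity then give $H\le2/\kappa$ on $\{|a|<\kappa\}$. For each coordinate vector $e$ of $\R^D$, the subgradient inequality at $\pm\kappa e/2$ and $h_j\ge0$ yield
\[
\tfrac\kappa2|\ip{v_j}e|\le h_j(\kappa e/2)+h_j(-\kappa e/2)+\ip{v_j}{\Phi_0}.
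\]
Sum over $j\in\cC$ and the $D$ coordinates, and use \eqref{eq:Hsmall}.
\end{proof}

Let $v(R,z)$ be the element of least norm of $\partial h_z(\Phi(R))$. We set $|v(R,z)|=\infty$ if this set is empty. Call $R$ \emph{regular} for the outlier sample if $\sum_{j\in\cC}|v(R,z_j)|\le\Lambda$. By Lemma~\ref{lem:size}, any Haar rotation independent of the outliers is regular with probability at least $1-C\varepsilon$.

\subsection{Second differences of the corrupted terms}\label{sec:curv}

When $v(R,z)$ exists, define
\begin{align*}
k_{R,z}(a)&:=h_z(a)-h_z(\Phi(R))-\ip{v(R,z)}{a-\Phi(R)}\ \ge0,\\
\psi(R,z)&:=|v(R,z)|+\sigma^{-2}\sum_{l=1}^q\sum_\pm k_{R,z}\big(\Phi(Re^{\pm\sigma E_l})\big).
\end{align*}
Otherwise set $\psi(R,z)=\infty$.

\begin{lemma}\label{lem:curv}
If $R$ is Haar distributed and independent of the outliers, then
\[
\Prob\Big(\sum_{j\in\cC}\psi(R,z_j)>1/\varepsilon\Big)\le C\varepsilon.
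\]
\end{lemma}

\begin{proof}
Fix the outliers and put $\widetilde H(a)=\inf_{a'\in K}\{H(a')+\Lambda|a-a'|\}$. This function is convex and $\Lambda$-Lipschitz on $\R^D$. It agrees with $H$ wherever $H$ has a subgradient of norm at most $\Lambda$, and so at the image of every regular rotation. Let
\[
\Delta_l(R)=\widetilde H(\Phi(Re^{\sigma E_l}))+\widetilde H(\Phi(Re^{-\sigma E_l}))-2\widetilde H(\Phi(R)).
\]
By \eqref{eq:taylor}, the midpoint of the two points $\Phi(Re^{\pm\sigma E_l})$ is within $C\sigma^2$ of $\Phi(R)$. Convexity and the Lipschitz bound give $\Delta_l\ge-C\sigma^2$. By invariance of the Haar measure, $\E_R\Delta_l(R)=0$. Hence $\E_R|\Delta_l(R)|\le C\sigma^2$.

With probability at least $1-C\varepsilon$ over $R$ and the outliers, $R$ and the $2q$ rotations $Re^{\pm\sigma E_l}$ are all regular. In that case, with $V=\sum_{j\in\cC}v(R,z_j)$,
\begin{align*}
\sum_{j\in\cC}\sum_\pm k_{R,z_j}\big(\Phi(Re^{\pm\sigma E_l})\big)
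&=\Delta_l(R)-\ip V{\Phi(Re^{\sigma E_l})+\Phi(Re^{-\sigma E_l})-2\Phi(R)}\\
&\le|\Delta_l(R)|+C\sigma^2.
\end{align*}
Thus $\sum_{j\in\cC}\psi(R,z_j)\le C+\sigma^{-2}\sum_l|\Delta_l(R)|$. The right side has expectation at most $C$, and Markov's inequality applies.
\end{proof}

\subsection{Comparing uncorrupted and corrupted terms}\label{sec:hide}

Let $\xi(R,z):=J_R^\top(b_z+v(R,z))$ be the tangential slope of the loss, with $\xi(R,z)=0$ if $v(R,z)$ does not exist. We generate the ground truth as
\[
R_0=R_*U.
\]
Here $R_*$ is Haar distributed, $U$ is an independent Haar rotation conditioned on $\|U-I\|_F\le\sigma/(4q)$, and both are independent of the outliers and the $x_i$. The product $R_0$ is still Haar distributed. We can write $U=e^W$ with $|W|\le2\|U-I\|_F$, so that
\begin{equation}\label{eq:W}
\sum_{l=1}^q|W_l|\le\sigma/2.
\end{equation}

\begin{lemma}\label{lem:pin}
There is a random vector $Y$, determined by $R_*$, $R_0$ and the inliers, such that
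\[
\Prob\Big(\Big|\sum_{j\in\cC}\xi(R_0,z_j)-Y\Big|>C\sigma/\varepsilon\Big)\le C\varepsilon.
\]
\end{lemma}

\begin{proof}
Condition on $R_*$. By Lemma~\ref{lem:sphere}(c), each inlier $(x_i,R_*Ux_i)$ has density at most
\[
\varrho=C\sigma^{-(d-1)}=C\varepsilon/\alpha
\]
with respect to $Q$. By Lemma~\ref{lem:curv} and Markov's inequality, outside a set of $R_*$ of measure $C\varepsilon$, the conditional probability of $\sum_{j\in\cC}\psi(R_*,z_j)\le1/\varepsilon$ is at least $1/2$. Since $\varrho n/m\le C\varepsilon$, Lemma~\ref{lem:sums}(b) gives
\begin{equation}\label{eq:inpsi}
\sum_{i\in\cC^c}\psi(R_*,z_i)\le1/\varepsilon
\end{equation}
with probability at least $1-C\varepsilon$.

Assume \eqref{eq:inpsi} and the conclusion of Lemma~\ref{lem:size}, and put
\[
V_*=\sum_{i\in\cC^c}v(R_*,z_i),\qquad k=\sum_{i\in\cC^c}k_{R_*,z_i},\qquad w=\sum_{i\in\cC^c}v_i-V_*.
\]
Then $w\in\partial k(\Phi_0)$. Also $|V_*|\le1/\varepsilon$, and \eqref{eq:cert} gives $|\sum_{i\in\cC^c}v_i|\le1+1/\kappa+\Lambda$. Hence $|w|\le C/\varepsilon$. Since $k\ge0$, \eqref{eq:inpsi} implies
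\[
\ip w{\Phi(R_*e^{\pm\sigma E_l})-\Phi(R_*e^W)}\le k\big(\Phi(R_*e^{\pm\sigma E_l})\big)\le\sigma^2/\varepsilon.
\]
With $\zeta=J_{R_*}^\top w$, the expansion \eqref{eq:taylor} turns this into
\[
\pm\sigma\zeta_l-\ip\zeta W\le C\sigma^2/\varepsilon\qquad(1\le l\le q).
\]
Choose $l$ and the sign to maximize $\pm\zeta_l$. By \eqref{eq:W}, $\max_l|\zeta_l|\le C\sigma/\varepsilon$. Another use of \eqref{eq:taylor} gives $|J_0^\top w|\le C\sigma/\varepsilon$.

As $R_0$ is independent of the outliers, Lemma~\ref{lem:unique} shows that almost surely $J_0^\top(b_j+v_j)=\xi(R_0,z_j)$ for all $j\in\cC$. Applying $J_0^\top$ to \eqref{eq:cert}, we get
\[
\sum_{j\in\cC}\xi(R_0,z_j)=-J_0^\top(\Bin+V_*)-J_0^\top w.
\]
Take $Y=-J_0^\top(\Bin+V_*)$, and $Y=0$ when $V_*$ is undefined.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:half} via anti-concentration}\label{sec:finish}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
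Keep $R_*$, $R_0$ and the inliers, and draw a second independent outlier sample $(z_j')_{j\in\cC}$. Put $b_j'=b_{z_j'}$ and $X_j=\xi(R_0,z_j)-\xi(R_0,z_j')$. Sums over $j$ below run over $\cC$. Lemma~\ref{lem:pin} applies to both samples with the same $Y$, so
\[
\Prob\Big(\Big|\sum_jX_j\Big|>t\Big)\le C\varepsilon,\qquad t=C\sigma/\varepsilon.
\]
Exchanging $z_j$ and $z_j'$ changes the sign of $X_j$ and preserves the joint law. Lemma~\ref{lem:signs} therefore gives $\Prob(\sum_j|X_j|^2>2t^2)\le C\varepsilon$. Moreover, $R_0$ is regular for both samples with probability at least $1-C\varepsilon$. By the Cauchy--Schwarz inequality, with probability at least $1-C\varepsilon$,
\[
Z:=\sum_j|J_0^\top(b_j-b_j')|\le\sqrt{2m}\,t+C\Lambda.
\]
Let $\Sigma=\sum_j|b_j-b_j'|$, which is independent of $R_0$. Given both outlier samples, we have $Z\le C\Sigma$, while the mean of $Z$ is at least $\kappa\Sigma$ by Lemma~\ref{lem:kappa}. So $Z\ge\kappa\Sigma/2$ with conditional probability at least $\kappa/(2C)$. Together with Lemma~\ref{lem:size}, this gives
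\begin{equation}\label{eq:M}
\Prob\Big(\Sigma>M\ \text{ or }\ \Big|\sum_jb_j'\Big|>M\Big)\le C\varepsilon,\qquad M:=C\Big(1+\frac{\sigma\sqrt N}\varepsilon\Big)\ge\frac1\kappa.
\end{equation}
We now fix $\varepsilon\in(0,\kappa/2)$ so that this probability bound is less than $1/4$.

By \eqref{eq:M}, we can freeze values of the $b_j'$ such that their average $\bar b$ satisfies $|\bar b|\le M/m$ and $\Prob(\sum_j|b_j-b_j'|\le M)>3/4$. Let $b=b_z$ with $z\sim Q$. Lemma~\ref{lem:sums}(a) gives
\[
\sum_j\E\min(|b-b_j'|,M)\le4M.
\]
Each closed ball of radius $M$ centered at some $b_j'$ contains $b$ with probability greater than $1/2$. Any two of these balls therefore meet, and $|b_j'-\bar b|\le2M$ for all $j$. It follows that
\[
\min(|b-\bar b|,M)\le\frac1m\sum_j\min(|b-b_j'|,5M).
\]
Indeed, if $|b-\bar b|\le3M$, no term on the right is truncated and the triangle inequality applies. Otherwise every term on the right is at least $M$. Taking expectations and adding $|\bar b|$, we obtain
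\[
\E\min(|b|,M)\le21M/m.
\]
Every inlier has marginal law $Q$, and $M\ge1$. Hence
\[
\Prob(|\Bin|>1/2)\le2n\,\E\min(|b|,M)\le84\,\alpha M\le C\Big(\alpha+\varepsilon^{-\frac d{d-1}}\sqrt{d\,\Gamma}\Big),
\]
where the last step uses \eqref{eq:sigma}. Finally, $\alpha^3\le\alpha^{2d/(d-1)}\le d\,\Gamma$. For sufficiently small $\Gamma$, both the standing assumption $\alpha\le\varepsilon$ and the bound $\Prob(|\Bin|>1/2)\le\varepsilon$ therefore hold.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}: Dependence on the dimension}\label{sec:uniform}

Constants are universal again. Theorem~\ref{thm:lower} covers $d=3$, so let $d\ge4$. We prove the claim for each fixed $R_0$. Passing to the residual loss $\ell(R_0A;x,R_0y)$, we may take $R_0=I$.

Let $\alpha_0\le1/400$ be a universal constant, to be chosen at the end. If $\alpha>\alpha_0$ and $\Gamma\le\alpha_0^3/2$, then $N\le d/2\le d-2$. In that case a rotation other than $I$ fixes all the $x_i$, and recovery fails. We therefore assume $\alpha\le\alpha_0$, and in particular $m\ge399n$.

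\subsection{Reduction to a function on the circle}

Let $\varphi(\theta)$ be the value of $\ell(R;x,y)$ when $Rx$ and $y$ form the angle $\theta$. Extend $\varphi$ to an even $2\pi$-periodic function. Call $(\lambda,\tau)$ a \emph{support pair} of $\varphi$ at $\theta$ if
\begin{equation}\label{eq:pair}
\varphi(\theta+\beta)\ge\varphi(\theta)+\lambda\sin\beta-\tau(1-\cos\beta)\qquad\text{for all }\beta.
\end{equation}
By Lemma~\ref{lem:unique} with $\Psi(\theta)=(\cos\theta,\sin\theta)$, the number $\lambda$ is unique for almost every $\theta$. Since $\varphi$ is even, $(-\lambda,\tau)$ is a support pair at $-\theta$ and at $2\pi-\theta$. If $(\lambda',\tau')$ is a support pair at $\theta'$ and $0<\theta'-\theta<\pi$, adding the two inequalities gives
\begin{equation}\label{eq:mono}
\lambda-\lambda'\le(\tau+\tau')\tan\frac{\theta'-\theta}2.
\end{equation}

\begin{lemma}\label{lem:planar}
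Let $G\in\partial\ell(I;x,y)$, where $x$ and $y$ form the angle $\theta\in[0,\pi)$. There are a unit vector $u\perp x$ with $y=x\cos\theta-u\sin\theta$ and a number $\lambda$ such that
\[
G-G^\top=\lambda\Omega,\qquad\Omega:=ux^\top-xu^\top,
\]
and $(\lambda,\Tr G)$ is a support pair at $\theta$. If $\theta=0$, we can take $\lambda\ge0$.
\end{lemma}

\begin{proof}
If a skew-symmetric matrix $S$ annihilates $x$ or $y$, the loss is constant along $e^{tS}$, and so $\ip GS=0$. Hence
\[
G-G^\top=wx^\top-xw^\top=w'y^\top-yw'^\top
\]
for some $w\perp x$ and $w'\perp y$. If $\theta>0$, this matrix is zero or has range $\operatorname{span}(x,y)$, so it is a multiple of $\Omega$. If $\theta=0$, write $w=\lambda u$ with $\lambda\ge0$.

Let $P$ be the projector onto $\operatorname{span}(x,u)$. A rotation $V$ that fixes this plane pointwise has the same loss as $I$, so $\ip G{V-I}\le0$. Since $d\ge4$, the average of these rotations is $P$. Hence $\ip GP\le\Tr G$. Now test the subgradient inequality at
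\[
e^{\beta\Omega}=I+\Omega\sin\beta-P(1-\cos\beta),
\]
whose loss is $\varphi(\theta+\beta)$, and use $\ip G\Omega=\lambda$.
\end{proof}

The function $\varphi$ is bounded below, since $\ell(\cdot\,;x,y)$ has an affine minorant. Let $\check\varphi$ be the greatest convex minorant of $t\mapsto\varphi(\arccos t)$ on $[-1,1]$. Subtract a constant from $\ell$ so that $\check\varphi(0)=0$, and fix $b\in\R$ with $-b\in\partial\check\varphi(0)$. Then
\[
h(\theta):=\varphi(\theta)+b\cos\theta\ge0.
\]
A support pair $(\lambda,\tau)$ of $\varphi$ at $\theta$ gives the support pair
\begin{equation}\label{eq:mue}
(\mu,e)=(\lambda-b\sin\theta,\ \tau+b\cos\theta)
\end{equation}
of $h$. The reflection rule and \eqref{eq:mono} hold for these pairs as well.

\begin{lemma}\label{lem:b}
Every pair \eqref{eq:mue} has $e\ge0$. If $b=0$, recovery always fails.
\end{lemma}

\begin{proof}
The support inequality for $h$ has the form $h(\vartheta)\ge h(\theta)-e+a_1\cos\vartheta+a_2\sin\vartheta$ for all $\vartheta$. Averaging over $\pm\vartheta$ removes the last term. What remains is an affine minorant in $t=\cos\vartheta$, so $h(\theta)-e\le\check\varphi(0)=0$. Thus $e\ge0$.

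Let $\ip{Rx}y=t$. Averaging $VRV'$ over the rotations $V$ that fix $y$ and $V'$ that fix $x$ gives $tyx^\top$. By convexity, $\ell(tyx^\top;x,y)\le\varphi(\arccos t)$. The left side is convex in $t$, so $\ell(0;x,y)\le\check\varphi(0)=0$. If $b=0$, then $\varphi\ge0$ and $F(I)\ge0\ge F(0)$.
\end{proof}

We assume from now on that $b\ne0$.

\subsection{The slope available to the uncorrupted points}

Let $\theta_i$ be the angle between $x_i$ and $y_i$. Almost surely, $0<\theta_j<\pi$ for all $j\in\cC$. If $I$ is recovered, \eqref{eq:KKT} and Lemma~\ref{lem:planar} give support pairs $(\lambda_i,\tau_i)$ at $\theta_i$, with $\lambda_i\ge0$ for the inliers, such that
\begin{equation}\label{eq:balance}
\sum_{i=1}^N\lambda_i\Omega_i=0,\qquad\sum_{i=1}^N\tau_i=0.
\end{equation}
Their average $(\bar\lambda,-\nu)$ over the inliers is a support pair at $0$. Write $\|\lambda\|_1=\sum_{j\in\cC}|\lambda_j|$.

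\begin{lemma}\label{lem:slope}
There is an event $\mathcal A$ of probability at least $1/3$, determined by $(\theta_j)_{j\in\cC}$, on which every such family of support pairs satisfies
\[
\|\lambda\|_1>0,\qquad\bar\lambda\le C\alpha^{1/(d-1)}\,\|\lambda\|_1/m.
\]
\end{lemma}

\begin{proof}
Put $s=80\alpha^{1/(d-1)}$. If $s\le\pi/8$, let $L\ge0$ satisfy $\pi/16<2^Ls\le\pi/8$, and define
\[
I_l=(2^{l-1}s,2^ls]\quad(0\le l\le L),\qquad I_*=\pi-I_L.
\]
Let $\mathcal A$ be the event that the following conditions hold.
\begin{itemize}
\item[(i)] $b\sum_{j\in\cC}\cos\theta_j<0$.
\item[(ii)] At least $m/4$ outlier angles lie in $[\pi/4,\pi/2]$.
\item[(iii)] If $s\le\pi/8$, each $I_l$ contains at least $100\cdot4^ln$ outlier angles, and $I_*$ contains at least $100\cdot4^Ln$.
\end{itemize}
Condition (i) has probability $1/2$. By Lemma~\ref{lem:sphere}(b) and Chebyshev's inequality, (ii) fails with probability at most $36/m\le0.1$. The expected count in $I_l$ is at least $m\alpha(20\cdot2^l)^{d-1}\ge200\cdot4^ln$. This count is less than half its mean with probability at most $4^{-l}/50$, and $I_*$ behaves like $I_L$. So (iii) fails with probability at most $0.05$, and $\Prob(\mathcal A)\ge1/3$.

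Work on $\mathcal A$, and define $(\mu_j,e_j)$ by \eqref{eq:mue}. By \eqref{eq:balance}, (i) and Lemma~\ref{lem:b},
\begin{equation}\label{eq:budget}
0\le\sum_{j\in\cC}e_j=n\nu+b\sum_{j\in\cC}\cos\theta_j<n\nu.
\end{equation}
The pair $(\bar\lambda,b-\nu)$ supports $h$ at $0$, so $0<\nu\le b$. Let $\mathcal J$ be the set of outliers with $\theta_j\in[\pi/4,\pi/2]$ and $e_j\le\nu/20$. Then $|\mathcal J|\ge m/4-20n\ge m/8$. For $j\in\mathcal J$ we have $\tau_j\le e_j<\nu$. Applying \eqref{eq:mono} to the angles $0$ and $\theta_j$ gives $\lambda_j>\bar\lambda\ge0$. Hence $\|\lambda\|_1>m\bar\lambda/8$, which proves the lemma if $s>\pi/8$.

Now let $s\le\pi/8$. By (iii) and \eqref{eq:budget}, each $I_l$ contains an outlier angle $\vartheta_l$ whose pair $(\mu^{(l)},e^{(l)})$ has $e^{(l)}\le4^{-l}b/100$. Likewise, $I_*$ contains an angle $\vartheta_*$ with $e^{(*)}\le4^{-L}b/100$. Apply \eqref{eq:mono} for $h$ to consecutive members of the sequence
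\[
0<\vartheta_0<\dots<\vartheta_L<\vartheta_*<2\pi-\vartheta_*.
\]
All the gaps are at most $15\pi/16$, so
\[
\bar\lambda-\mu^{(0)}\le Cbs,\qquad\mu^{(l)}-\mu^{(l+1)}\le C2^{-l}bs,\qquad\mu^{(L)}-\mu^{(*)}\le C4^{-L}b,\qquad2\mu^{(*)}\le C4^{-L}b.
\]
Since $4^{-L}\le Cs$, these inequalities add up to $\bar\lambda\le Cbs$.

It remains to bound $b$. Comparing the angles $-\vartheta_L$ and $\vartheta_L$ gives $\mu^{(L)}\ge-e^{(L)}\ge-b/100$. For $j\in\mathcal J$, comparing $\vartheta_L$ and $\theta_j$ gives $\mu_j\ge\mu^{(L)}-e^{(L)}-e_j\ge-0.07\,b$. Thus $\lambda_j=\mu_j+b\sin\theta_j\ge b/2$, and $\|\lambda\|_1\ge mb/16$.
\end{proof}

\subsection{The fluctuation of the corrupted points}

As in \cite{CS}, the last step compares the gradient of the outliers with what the inliers can cancel.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Condition on outlier angles in $\mathcal A$. Almost surely they determine the numbers $\lambda_j$, $j\in\cC$. If some $\theta_j$ has no support pair, or if $\|\lambda\|_1=0$, recovery fails. Otherwise put
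\[
X=\sum_{j\in\cC}\lambda_j\Omega_j,\qquad S=\sum_{j\in\cC}\operatorname{sign}(\lambda_j)\Omega_j,
\]
where $\operatorname{sign}(0)=1$. Since $\|\Omega_i\|_*=2$, equation \eqref{eq:balance} and Lemma~\ref{lem:slope} show that recovery requires
\begin{equation}\label{eq:need}
\|X\|_*\le2n\bar\lambda\le C\alpha^{d/(d-1)}\|\lambda\|_1.
\end{equation}

The $(x_j,u_j)$, $j\in\cC$, are independent uniform orthonormal pairs, and they are independent of the angles. In particular, the $\Omega_j$ are independent and symmetrically distributed. We have
\[
\ip XS=2\|\lambda\|_1+\sum_{j\ne k}\lambda_j\operatorname{sign}(\lambda_k)\ip{\Omega_j}{\Omega_k}.
\]
By Lemma~\ref{lem:signs}, $\ip XS\ge2\|\lambda\|_1$ with probability at least $1/324$. By Lemma~\ref{lem:matrix} with $t=2$, we have $\|S\|_2\le C(1+\sqrt{N/d})$ outside an event of probability $2e^{-8}<1/648$. Thus, with conditional probability at least $1/648$,
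\[
\|X\|_*\ge\frac{\ip XS}{\|S\|_2}\ge\frac{c\,\|\lambda\|_1}{1+\sqrt{N/d}}.
\]
Together with \eqref{eq:need}, this would give $1\le C(\alpha_0+\sqrt\Gamma)$, where $C$ does not depend on $\alpha_0$. That is false when $\alpha_0$ and $\Gamma$ are below suitable universal constants. Recovery then fails with probability at least $1/(3\cdot648)$.
\end{proof}

\section{Conclusion}

Convex M-estimation can register two point clouds exactly at any corruption level $p<1$. In fixed dimension its optimal sample size has order $(1-p)^{-2-2/(d-1)}$, and neither the choice of loss nor a fixed smooth lift improves this exponent. The advantage of non-convexity observed in \cite{OKY} therefore persists against all convex losses. It takes the form of a polynomial gap in sample size, whose exponent decreases with the dimension.

Three questions remain open. The first is whether the failure probability tends to one as $\Gamma\to0$. The second is whether Theorem~\ref{thm:uniform} holds for losses that are not residual. The third is how quickly the size of the lift must grow with $1/(1-p)$ in order to close the gap.

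\appendix
\section{Proofs of the preliminary lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
We use facts from \cite[Chapters 2--4]{Ver}. For unit vectors $u,w$, rotation invariance shows that $\ip{g_j}u$ and $\ip{x_j}w$ have sub-gaussian norm at most $C/\sqrt d$. Their centered product has sub-exponential norm at most $C/d$. By Bernstein's inequality, the sum of these centered products exceeds $y$ in absolute value with probability at most $2\exp(-c\min\{y^2d^2/k,\,yd\})$. The spectral norm is at most twice the maximum of the bilinear form over a $1/4$-net of the sphere with at most $9^d$ points. Take $y=C(\sqrt{tk/d}+t)$ and a union bound over pairs of net points.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
Since $e^{-x}\le1-\frac12\min(x,1)$ for $x\ge0$,
\[
\frac1{2e}\le\E\exp\Big(-\sum_jX_j/t\Big)\le\exp\Big(-\frac1{2t}\sum_j\E\min(X_j,t)\Big).
\]
This proves (a), because $2\log(2e)<4$. For (b), take expectations in $\mathbf 1\{\sum_iY_i>t\}\le t^{-1}\sum_i\min(Y_i,t)$ and use (a).
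\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Expanding gives $\E|\sum_j\eta_jX_j|^4\le3(\sum_j|X_j|^2)^2$. The first bound then follows from the Paley--Zygmund inequality. For the second, let $Z$ be the quadratic form, which we may assume is not identically zero. Bonami's lemma \cite[Section 9.1]{OD} gives $\E Z^4\le81(\E Z^2)^2$. H\"older's inequality then gives $\E|Z|\ge(\E Z^2)^{1/2}/9$. Since $\E Z=0$, we also have $\E|Z|=2\E Z_+\le2(\E Z^2)^{1/2}\Prob(Z>0)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
For an integer $k$, let $f_k$ be the supremum of the functions $f(\theta)+\ip v{\Psi(\cdot)-\Psi(\theta)}$ over all $(\theta,v)$ that satisfy \eqref{eq:support} and $|v|\le k$. We discard those $k$ for which there is no such pair. Then $f_k\le f$ and $f_k$ is Lipschitz. By Rademacher's theorem, at almost every $\theta$ all the $f_k$ are differentiable. If $v$ satisfies \eqref{eq:support} at such a point and $k\ge|v|$, then $f_k-\ip v\Psi$ has a minimum at $\theta$. Hence $(d\Psi_\theta)^\top v=\nabla f_k(\theta)$. Given two such vectors, take $k$ larger than both norms.
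\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
(a) The cap is part of the boundary of the convex body $\{|w|\le1,\ |w-x|\le r\}$, which lies in a ball of radius $r$. Surface area is monotone under inclusion of convex bodies.

(b) The density of $\theta$ is proportional to $\sin^{d-2}\theta$, and the normalizing integral is at most $2$. The probability of $[\pi/4,\pi/2]$ is $\sqrt2/4$ for $d=3$. It increases with $d$, because the sine is increasing on $[0,\pi/2]$. On $(t/2,t]$ we have $\sin\theta\ge t/\pi$, so this interval has probability at least $(t/4)(t/\pi)^{d-2}\ge(t/4)^{d-1}$.

(c) A Frobenius ball of radius $r\le2$ in $\SO(k)$ has Haar measure comparable to $r^{k(k-1)/2}$, with constants depending on $k$. Let $V$ be a Haar rotation. Given $Vw=y$, it is uniform on a coset of the stabilizer of $w$, which is a copy of $\SO(d-1)$. The part of this coset within distance $s$ of $I$ has diameter at most $2s$. By Bayes' formula, the density of $Uw$ at $y$ is
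\[
\frac{\Prob(\|V-I\|_F\le s\mid Vw=y)}{\Prob(\|V-I\|_F\le s)}\le C_d\,s^{\frac{(d-1)(d-2)}2-\frac{d(d-1)}2}=C_d\,s^{-(d-1)}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AKD} T.~Amir, S.~Kovalsky, and N.~Dym, \emph{Symmetrized robust Procrustes: constant-factor approximation and exact recovery}, arXiv:2207.08592, 2022.
\bibitem{CM} M.~Celentano and A.~Montanari, \emph{Fundamental barriers to high-dimensional regression with convex penalties}, Ann. Statist., 50 (2022).
\bibitem{CKMY} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau, \emph{Online and distribution-free robustness: regression and contextual bandits with Huber contamination}, arXiv:2010.04157, 2020.
\bibitem{CS} S.~Compton and T.~Schramm, \emph{Algorithms for adaptive and heteroskedastic linear regression at the computational threshold}, arXiv:2608.18402, 2026.
\bibitem{LS} P.~M.~Long and R.~A.~Servedio, \emph{Random classification noise defeats all convex potential boosters}, Mach. Learn., 78 (2010).
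\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{OKY} C.~Orozco Bohorquez, Y.~Khoo, and L.~Ying, \emph{Maximizing robustness of point-set registration by leveraging non-convexity}, arXiv:2004.08772, 2020.
\bibitem{Owen} A.~B.~Owen, \emph{A robust hybrid of lasso and ridge regression}, Contemp. Math., 443 (2007).
\bibitem{PFV} L.~Peng, M.~Fazlyab, and R.~Vidal, \emph{Towards understanding the semidefinite relaxations of truncated least-squares in robust rotation search}, arXiv:2207.08350, 2022.
\bibitem{Roc} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{WS} L.~Wang and A.~Singer, \emph{Exact and stable recovery of rotations for robust synchronization}, Inf. Inference, 2 (2013).
\bibitem{WKW} R.~Wu, Y.~Khoo, and W.~Wang, \emph{Inlier recovery for robust registration via Gram-matrix overlap}, arXiv:2605.14444, 2026.
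\bibitem{YC} H.~Yang and L.~Carlone, \emph{A quaternion-based certifiably optimal solution to the Wahba problem with outliers}, in Proc. ICCV, 2019; arXiv:1905.12536.
\end{thebibliography}

\end{document}
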